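# The Limiting Coverage of Plug-in Confidence Intervals for Smoothed Cut-Points at the Cross-Validated Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal cut-points of a continuous scale can be estimated by maximizing a kernel-smoothed criterion, with a bandwidth cross-validated for the distribution function and a plug-in variance estimator. The coverage of the resulting confidence intervals is studied for nonnegative, compactly supported kernels, under smoothness and identifiability conditions. The selected bandwidth has order $n^{-1/3}$, at which the variance estimator has a random limit. The limiting coverage is shown to be strictly below nominal at every confidence level. This holds for one cut-point under any smooth criterion, and for any number of cut-points under weighted kappa, the correct classification rate or Youden's index. Explicit bounds are given, and the infimum of the limiting coverage over binormal models is zero. The proof rests on a new inequality for the studentized maximizer of a parabola plus smooth Gaussian noise with stationary increments. For other criteria, large-bandwidth expansions show that an individual interval can overcover. Inverting the score restores the nominal level.

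**Keywords:** Coverage probability; Cross-validation; Cube root asymptotics; Cut-point; Smoothing objective function

## 1. Introduction

A cut-point on a continuous instrument may decide who is diagnosed or treated. Its confidence interval tells the investigator whether a competing threshold is compatible with the data. An interval that is too short can make an established threshold look inappropriate for a new population.

Kernel methods for the Youden cut-point were studied by Fluss et al. [1]. Peng et al. [2] defined several cut-points at once as the maximizer of a general agreement or association criterion. Their estimator has cube root asymptotics in the sense of Kim and Pollard [3]. Qiu et al. [4] smoothed the criterion, as Horowitz [5] had done for the maximum score estimator. They proved asymptotic normality, gave a plug-in covariance estimator, and selected the bandwidth $h$ by the cross-validation method of Bowman et al. [6].

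The normal theory in [4] requires $nh^3/\log(1/h)\to\infty$, whereas the selector is designed for estimating a distribution function. Moreover, Table 5 of [4] reports coverage as low as 73.5% for a nominal 95% interval with $n=300$. This raises the question considered here. *What is the limiting coverage of the complete procedure, including its bandwidth selector, and does its error have a definite sign?*

Several related facts are known. Cross-validated bandwidths for distribution functions have order $n^{-1/3}$ with second-order kernels [6, 7]. Limits intermediate between the cube root and normal laws arise for Laplace-type estimators [8], and a similar critical bandwidth governs the number of modes of a density estimate [9]. Given a consistent Hessian estimator, a modified bootstrap is valid for unsmoothed cube root estimators [10].

The closest work on the sign of the error concerns peaks of random fields. Davenport et al. [11] observed in simulations that Wald regions for a peak undercover, and attributed this partly to variability of the Hessian. Green and Taylor [12] used the Kac–Rice formula to approximate coverage as the curvature of the signal tends to infinity. In the cut-point problem the curvatures of signal and noise remain comparable, and several local maxima can compete in the limit. To our knowledge, the sign of the coverage error in this regime has not been determined.

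Our main result, Theorem 3, determines it in one dimension. For a parabolic signal and any smooth Gaussian noise with stationary increments and a nondegenerate second derivative, the Wald interval undercovers at every level and every signal strength. Under the conditions of Section 3.1, which require a nonnegative kernel, this gives strict limiting undercoverage for every cut-point that is decoupled from the others in the population Hessian. All cut-points are decoupled when there are two categories, or when the criterion is weighted kappa, the correct classification rate or Youden's index. We also show that decoupling cannot be dropped for individual intervals.

Section 2 reviews the procedure. Section 3 gives its limit theory, the coverage results and a valid alternative. Section 4 evaluates the bounds in examples, and Section 5 contains closing remarks. Proofs are in the Appendix.

## 2. The Estimation Procedure

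### 2.1. A review of Qiu et al. [4]'s method

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ is continuous and $Y\in\{1,\dots,L\}$. Put $k=L-1$, $F_j(x)=P(X\le x,Y=j)$ and $f_j=F_j'$. Let $\Theta$ be a compact set of vectors $d$ with $d_1\le\dots\le d_k$, and set $d_0=-\infty$, $d_L=\infty$. The table $\mathbf P(d)$ has entries $p_{lj}(d)=F_j(d_l)-F_j(d_{l-1})$. Given a criterion $\vartheta$, the optimal cut-point vector $d^*$ maximizes $M(d)=\vartheta(\mathbf P(d))$ over $\Theta$.

Let $S$ be a distribution function with density $K$. Replacing $F_j$ by
$$\tilde F_{nj}(x)=\frac1n\sum_{i=1}^nS\Big(\frac{x-X_i}{h}\Big)I(Y_i=j)$$
gives the table $\tilde{\mathbf P}_n(d)$, the criterion $M_n(d)=\vartheta(\tilde{\mathbf P}_n(d))$ and its maximizer $\hat d$. The cross-validated bandwidth $\hat h$ minimizes
$$CV(h)=\frac1n\sum_{i=1}^n\sum_{j=1}^L\int\Big\{I(X_i\le x,Y_i=j)-\frac1{n-1}\sum_{i'\ne i}S\Big(\frac{x-X_{i'}}h\Big)I(Y_{i'}=j)\Big\}^2dx$$
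over $(0,h_0]$, where $h_0>0$ is any fixed number. For compactly supported $K$, the integrand does not depend on $h$ when $x$ is large, and we stop the integral at any point $\bar x$ in that range.

Write $\|\cdot\|$ for the $L^2$ norm, and define
$$a_{lj}=\Big(\frac{\partial\vartheta}{\partial p_{lj}}-\frac{\partial\vartheta}{\partial p_{l+1,j}}\Big)(\mathbf P(d^*)),\qquad \sigma_l^2=\sum_ja_{lj}^2f_j(d_l^*),$$
$$V=-\nabla^2M(d^*),\qquad \Pi=\|K\|^2\operatorname{diag}(\sigma_l^2),\qquad \Sigma=V^{-1}\Pi V^{-1}.$$
The plug-in estimator is $\hat\Sigma=\hat V^{-1}\hat\Pi\hat V^{-1}$, where $\hat V=-\nabla^2M_n(\hat d)$ and $\hat\Pi=(nh)^{-1}\sum_iB_iB_i^T$. The $l$th entry of $B_i$ is $\hat a_{lY_i}K((\hat d_l-X_i)/h)$, with $\hat a_{lj}$ evaluated at $\tilde{\mathbf P}_n(\hat d)$. The resulting interval and ellipsoid are
$$\mathcal I_{nl}(z)=\hat d_l\pm z\{\hat\Sigma_{ll}/(nh)\}^{1/2},\qquad \mathcal E_n(q)=\{d:nh(d-\hat d)^T\hat\Sigma^{-1}(d-\hat d)\le q\}.$$
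Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The nominal levels are $\Psi(z)=2\Phi(z)-1$ and $P(\chi_k^2\le q)$.

### 2.2. Decoupled cut-points

We call the $l$th cut-point *decoupled* if $V_{lr}=0$ for all $r\ne l$. This is automatic when $L=2$.

More generally, suppose $M=M_1/M_2$, where $M_2>0$ and each of $M_1,M_2$ is a sum of functions of single cut-points. Then $M_1-M(d^*)M_2=\{M-M(d^*)\}M_2$ has a diagonal Hessian. At an interior maximizer this Hessian equals $-M_2(d^*)V$, so $V$ is diagonal.

The column totals of $\mathbf P(d)$ do not depend on $d$. Given these totals, the correct classification rate and Youden's index are affine in the table, and weighted kappa is a ratio of affine functions. Hence all their cut-points are decoupled, for every $L$. The argument does not cover Kendall's $\tau_b$ or the maximum absolute determinant [13] when $L\ge3$.

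## 3. Asymptotic Studies and Inference Procedures

### 3.1. Asymptotic properties of $\hat h$ and $\hat d$

We use the following conditions.

**(C1)** The maximizer $d^*$ is unique and interior to $\Theta$. The function $\vartheta$ is continuous near $\mathbf P(\Theta)$ and twice continuously differentiable near $\mathbf P(d^*)$. The matrix $V$ is positive definite, and every $\sigma_l$ is positive.

**(C2)** Each $f_j$ is Lipschitz on $\mathbb R$ and continuously differentiable near each $d_l^*$, and $R=\sum_j\|f_j'\|^2<\infty$.

**(C3)** $K$ is a symmetric, absolutely continuous probability density with compact support. Its derivative has a right-continuous version $K'$ of bounded variation.

**(C4)** The bandwidth, which may depend on the data, satisfies $nh^3\xrightarrow{P}\lambda\in(0,\infty)$.

Condition (C3) includes the second-order Epanechnikov kernel used in the main simulations and the data analysis of [4]. Theorem 1 verifies (C4) for cross-validation. It is a version of the results in [6, 7], proved here under the present conditions.

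**Theorem 1.** *Under (C2) and (C3),*
$$n\hat h^3\xrightarrow{P}\frac{\mu_S}{\mu_2^2R},\qquad\text{where }\ \mu_S=\int S(1-S),\quad \mu_2=\int u^2K(u)\,du.$$

Let $W_1,\dots,W_k$ be independent two-sided Brownian motions. For $s\in\mathbb R$ and $t\in\mathbb R^k$, put
$$G_l(s)=\frac{\sigma_l}{\sqrt\lambda}\int K(s-u)\,dW_l(u),\qquad G(t)=(G_l(t_l))_{l\le k},$$
$$U(t)=\sum_l\int_0^{t_l}G_l(s)\,ds,\qquad H(t)=V-\operatorname{diag}(G_l'(t_l)).$$

**Theorem 2.** *Under (C1)–(C4), the function $U(t)-t^TVt/2$ almost surely has a unique maximizer $\tau$, the matrix $H(\tau)$ is almost surely positive definite, and*
$$\big((\hat d-d^*)/h,\ \hat V,\ \hat\Pi\big)\xrightarrow{d}\big(\tau,\ H(\tau),\ \Pi\big).$$
*Both $\tau$ and the diagonal of $H(\tau)$ have densities.*

Thus the cross-validated estimator converges at rate $n^{-1/3}$, as the unsmoothed estimator does, and $\hat\Sigma$ is inconsistent. This does not contradict the normal limit in [4], whose bandwidth condition excludes (C4).

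### 3.2. Coverage of the plug-in intervals

For $\epsilon>0$, let $A\sim N(1,\epsilon^2)$ and $A_+=\max(A,0)$. Define $c>0$ by $\Psi(c)=1/EA_+$, and set
$$C(\epsilon,z)=E\big[A\,\Psi(\min\{c,z/A\})\,I(A>0)\big].\tag{1}$$

**Theorem 3.** *Let $G$ be any centered stationary Gaussian process on $\mathbb R$ with continuously differentiable paths and $\operatorname{Var}G'(0)>0$. For $v>0$, let $\tau$ maximize $\int_0^tG(s)\,ds-vt^2/2$, and put*
$$T=\frac{\{v-G'(\tau)\}\,\tau}{\operatorname{sd}G(0)},\qquad \epsilon=\frac{\operatorname{sd}G'(0)}{v}.$$
*Then, for every $z>0$,*
$$C(\epsilon,z)-\epsilon^3\phi(1/\epsilon)\ \le\ P(|T|\le z)\ \le\ C(\epsilon,z)\ <\ \Psi(z).\tag{2}$$

The bounds depend on the covariance function only through $\epsilon$, and their difference is exponentially small as $\epsilon\to0$. The theorem involves no limit. In the setting of [11], it proves undercoverage at every sample size when the mean is quadratic on $\mathbb R$ and the noise is smooth, stationary and Gaussian with known gradient variance.

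For cut-points the relevant quantity is
$$\epsilon_l^2=\frac{\sigma_l^2\|K'\|^2}{\lambda V_{ll}^2}.\tag{3}$$

**Theorem 4.** *Assume (C1)–(C4).*

*(i) If the $l$th cut-point is decoupled, then $P\{d_l^*\in\mathcal I_{nl}(z)\}$ converges to a limit $\gamma_K(\epsilon_l,z)$ depending only on $K$, $\epsilon_l$ and $z$. This limit satisfies the bounds (2) with $\epsilon=\epsilon_l$. In particular, it is less than $\Psi(z)$ for every $z>0$.*

*(ii) For fixed $K$ and $z$, $\gamma_K(\epsilon,z)\to0$ as $\epsilon\to\infty$.*

*(iii) If $V$ is diagonal, then $\lim_nP\{d^*\in\mathcal E_n(q)\}<P(\chi_k^2\le q)$ for every $q>0$.*

For general $V$ we give expansions. Let $g_k$ be the $\chi_k^2$ density, and put
$$\nu=\frac{\|K'\|^2}{\lambda\|K\|^2},\qquad \omega_{lr}=\frac{\Pi_{rr}\{(V^{-1})_{lr}\}^2}{\Sigma_{ll}},\qquad \rho_{lr}^2=\frac{\Sigma_{lr}^2}{\Sigma_{ll}\Sigma_{rr}}.$$

**Theorem 5.** *Under (C1)–(C4), the following limits exist. As $\lambda\to\infty$ with $V,\Pi,K,z,q$ fixed,*
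$$\lim_nP\{d_l^*\in\mathcal I_{nl}(z)\}=\Psi(z)+\nu z\phi(z)\sum_r\omega_{lr}\Sigma_{rr}\{1-(1+z^2)\rho_{lr}^2\}+O(\nu^2),\tag{4}$$
$$\lim_nP\{d^*\in\mathcal E_n(q)\}=P(\chi_k^2\le q)-\frac{\nu q^2g_k(q)}{k(k+2)}\sum_r\Sigma_{rr}(1+2\omega_{rr})+O(\nu^2).\tag{5}$$

The leading error of the ellipsoid is always negative. For a decoupled interval it is $-z^3\phi(z)\epsilon_l^2$, or about $-0.44\epsilon_l^2$ at the 95% level. For a coupled interval it can be positive; see Section 4.2.

### 3.3. Confidence sets with the nominal level

The Hessian can be avoided by classical test inversion, as in Fieller's method [14]. Define
$$\mathcal S_n(q)=\{d:|d-\hat d|\le h\log n,\ \ nh\,\nabla M_n(d)^T\hat\Pi^{-1}\nabla M_n(d)\le q\},$$
$$\mathcal S_{nl}(z)=\{x:|x-\hat d_l|\le h\log n,\ \ nh\,\{\partial_lM_n(x,\hat d_{-l})\}^2\le z^2\hat\Pi_{ll}\},$$
where $(x,\hat d_{-l})$ is $\hat d$ with its $l$th entry replaced by $x$.

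**Theorem 6.** *Under (C1)–(C4), $P\{d^*\in\mathcal S_n(q)\}\to P(\chi_k^2\le q)$, and $\mathcal S_n(q)$ has diameter $O_p(n^{-1/3})$. If the $l$th cut-point is decoupled, then $P\{d_l^*\in\mathcal S_{nl}(z)\}\to\Psi(z)$.*

These sets use the same bandwidth and require no resampling. They need not be connected.

## 4. Numerical Studies

### 4.1. Normal and gamma models

For the Epanechnikov kernel on $[-1,1]$, we have $\|K'\|^2=3/2$, $\mu_2=1/5$ and $\mu_S=9/35$. At the cross-validated bandwidth, (3) becomes
$$\epsilon_l^2=\frac7{30}\,\frac{R\,\sigma_l^2}{V_{ll}^2},$$
whatever the scaling of the kernel. Since $R$ is a global quantity, a sharp feature of one density affects the coverage of cut-points far from it.

Take two equally likely classes with distributions $N(-\delta,1)$ and $N(\delta,1)$, and use the correct classification rate. Then $\sigma_1^2=\phi(\delta)$, $V=\delta\phi(\delta)$ and $R=1/(8\sqrt\pi)$, so
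$$\epsilon_1^2=\frac{7\sqrt2}{240}\,\frac{e^{\delta^2/2}}{\delta^2}.$$
This diverges both as $\delta\to0$ and as $\delta\to\infty$. By Theorem 4(ii), the infimum over $\delta$ of the limiting coverage is zero for every fixed $z$. No fixed enlargement of the critical value can therefore make the interval valid over this family.

Table 1 evaluates (1) by quadrature for four simulation settings of [4].

**Table 1.** Nominal 95% intervals under the correct classification rate. Values of $\epsilon_l$ and $C$ are approximate.

| Scenario in [4] | Cut-point | $\epsilon_l$ | Bound $C(\epsilon_l,1.96)$ on the limit | Coverage reported in [4], $n=300$ |
|---|---|---|---|---|
| 1 | 7.000 | 0.24 | 0.93 | 0.955 |
| 2 | 3.634 | 0.70 | 0.84 | 0.929 |
| 4 | 9.665 | 1.85 | 0.73 | 0.839 |
| 6 | 20.059 | 3.28 | 0.68 | 0.735 |

The reported frequencies decrease with $\epsilon_l$, but all exceed the bounds on the limit. Our theorems do not quantify the error at $n=300$, and we have not repeated the simulations.

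### 4.2. A coupled interval that overcovers

Take three equally likely normal classes with means $6,8,10$ and standard deviation $0.6$. Under the correct classification rate, $d^*=(7,9)^T$ and $\Pi$ is a multiple of the identity.

Subtract from the criterion a positive semidefinite quadratic form in $P(X\le d_l)-P(X\le d_l^*)$, $l=1,2$, which are affine functions of the table. This leaves $d^*$, $\Pi$ and $\hat h$ unchanged, and can add any positive semidefinite matrix to $V$. For all large $s$ we can therefore arrange that
$$V^{-1}=\frac1s\begin{pmatrix}1&0.1\\0.1&100\end{pmatrix}.$$
Dividing the limit criterion by $s$ shows that multiplying $V$ by $s$ has the same effect on coverage as multiplying $\lambda$ by $s^2$. For $l=1$ and $z=1.96$, the sum in (4) is a positive multiple of a number exceeding $-3.85+99\times0.95>0$. Hence the first interval overcovers in the limit when $s$ is large.

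## 5. Concluding Remarks

Under (C1)–(C3), cross-validation for the distribution function selects a bandwidth at which the estimated Hessian does not stabilize. For decoupled cut-points this always lowers the limiting coverage, by an amount bounded in terms of the single quantity (3). Score inversion removes the error.

Two cases are not settled here. Higher-order kernels take negative values and fall outside (C3). For nondiagonal $V$, we have proved that the ellipsoid undercovers at a given level only when $\lambda$ is sufficiently large. We do not know whether it does so for every $\lambda$.

## Appendix A: Proofs of Theorems

**Proof of Theorem 1.** Let $\xi,\xi'$ be independent with density $K$, and put
$$w_1(x)=\tfrac12(E|x+\xi|-|x|),\qquad w_2(x)=\tfrac12(E|x+\xi-\xi'|-|x|),$$
$$w=2w_1-w_2,\qquad \bar w_n=w+w_2/(n-1).$$
These functions are even, Lipschitz and compactly supported. We have $\int w_1=\mu_2/2$, $\int w_2=\mu_2$, $\int w=0$ and $w_2(0)=\mu_S$. For an even function $v$, let
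$$\mathbb U(v,h)=\frac{h}{n(n-1)}\sum_{i\ne i'}v\Big(\frac{X_i-X_{i'}}h\Big)I(Y_i=Y_{i'}).$$
Let $CV(0)$ denote the unsmoothed criterion. Expand the square in $CV$, and use $S((x-X_i)/h)=E_\xi I(X_i+h\xi\le x)$ together with
$$\int_{-\infty}^{\bar x}I(u\le x)I(u'\le x)\,dx=\bar x-\tfrac12(u+u')-\tfrac12|u-u'|.$$
This gives
$$CV(h)-CV(0)=\mathbb U(\bar w_n,h)-\frac{\mu_Sh}{n-1}.\tag{6}$$

The same identity and Plancherel's theorem give
$$E\mathbb U(w,h)=\sum_j\|E\tilde F_{nj}-F_j\|^2=\frac1{2\pi}\sum_j\int\frac{\{1-\widehat K(hu)\}^2}{u^2}|\widehat f_j(u)|^2du,$$
where hats denote Fourier transforms. This expression is continuous and positive for $h>0$. By dominated convergence, it is asymptotic to $\mu_2^2Rh^4/4$ as $h\to0$. It is therefore at least $c_1h^4$ on $(0,h_0]$ for some $c_1>0$. Put $s_n(h)=h^4+h/n$. The remaining mean term is $E\mathbb U(w_2,h)/(n-1)=O(h^2/n)=o(s_n(h))$, uniformly in $h$.

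Next, $h\partial_h\mathbb U(\bar w_n,h)=\mathbb U(\tilde w_n,h)$, where $\tilde w_n(u)=\bar w_n(u)-u\bar w_n'(u)$. Both $v=\bar w_n$ and $v=\tilde w_n$ are uniformly bounded, have uniformly bounded support, and satisfy $\int v=O(1/n)$. Since the $f_j$ are bounded and Lipschitz, the first Hoeffding projection of the kernel of $\mathbb U(v,h)$ is $O(h^3+h^2/n)$. The kernel has second moment $O(h^3)$. Hence
$$\operatorname{Var}\mathbb U(v,h)=O(h^6/n+h^3/n^2).$$
Let $\eta(h)=\{\mathbb U(\bar w_n,h)-E\mathbb U(\bar w_n,h)\}/s_n(h)$, and note that $hs_n'/s_n\le4$. The one-dimensional Sobolev inequality in the variable $\log h$ yields
$$E\sup_{h\le h_0}\eta^2\le E\int_0^{h_0}\{\eta^2+(h\eta')^2\}\frac{dh}h\le O(1)\int_0^\infty\frac{h^6/n+h^3/n^2}{s_n(h)^2}\frac{dh}h=O(n^{-1/3}).$$

Now put $h=n^{-1/3}x$. Then $n^{4/3}$ times (6) converges in probability to $\mu_2^2Rx^4/4-\mu_Sx$, uniformly for bounded $x$. With probability tending to one, it is at least $c_1x^4/2-2\mu_Sx$ on the whole range. The limit has a unique, negative minimum at $x^3=\mu_S/(\mu_2^2R)$, which proves the theorem. ∎

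**Lemma 1.** *Assume (C1)–(C4), and put $D_n(t)=h^{-1}\nabla M_n(d^*+ht)$.*

*(i) $\hat d\xrightarrow{P}d^*$. There are $c_2,c_3>0$ such that $|D_n(t)|\ge c_2|t|-O_p(1)(1+|t|)^{3/4}$ uniformly for $|ht|\le c_3$.*

*(ii) $(D_n(t),\nabla D_n(t))$ converges weakly to $(G(t)-Vt,-H(t))$, uniformly on compact sets.*

*(iii) $\hat t=(\hat d-d^*)/h=O_p(1)$ and $\hat\Pi\xrightarrow{P}\Pi$.*

**Proof of Lemma 1.** Write $F,f,\tilde F_n$ for the vectors indexed by $j$. Let $F_n$ be the empirical version of $F$, and put $E_n=F_n-F$ and
$$\zeta_{nl}(s)=h^{-2}\{E_n(d_l^*+hs)-E_n(d_l^*)\}.$$
The maximal inequality for VC classes [15, Theorem 2.14.1] gives
$$E\sup_{|x-d_l^*|\le r}|E_n(x)-E_n(d_l^*)|=O(\sqrt{r/n}),$$
uniformly in $r>0$. Apply this at $r=2^i(\lambda/n)^{1/3}$, divide by $2^{3i/4}$, and sum over $i\ge0$. By (C4),
$$\sup_s|\zeta_{nl}(s)|/(1+|s|)^{3/4}=O_p(1).\tag{7}$$
By the functional central limit theorem for local empirical processes [3, Section 4], the coordinates $\zeta_{nlj}$ converge jointly, uniformly on compact sets, to independent two-sided Brownian motions with variances $f_j(d_l^*)/\lambda$ per unit time. This holds first for the deterministic bandwidth $(\lambda/n)^{1/3}$, and then under (C4) because the limit is continuous.

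Both $K'(u)\,du$ and $dK'(u)$ have total mass zero. Integration by parts, symmetry of $K$ and (C2) give $\sup_x|\tilde F_n-F|=O_p(n^{-1/2})$ and, uniformly for $|hs|$ at most a small constant,
$$\tilde F_n'(d_l^*+hs)=f(d_l^*+hs)+h\int K'(u)\zeta_{nl}(s-u)\,du+o_p(h),$$
$$\tilde F_n''(d_l^*+hs)=f'(d_l^*+hs)+\int\zeta_{nl}(s-u)\,dK'(u)+o_p(1).$$
In particular $M_n\to M$ uniformly on $\Theta$ in probability, so $\hat d$ is consistent.

Write $M(d)=\theta(F(d_1),\dots,F(d_k),F(\infty))$, and let $\theta_l,\theta_{lr}$ denote derivatives in the vector arguments. Then
$$\partial_lM=\theta_l^Tf(d_l),\qquad \partial_l\partial_rM=f(d_l)^T\theta_{lr}f(d_r)+I(l=r)\,\theta_l^Tf'(d_l).$$
The same formulas hold for $M_n$, with $\tilde F_n$ in place of $F$. Since $n^{-1/2}=o_p(h)$,
$$D_{nl}(t)=h^{-1}\partial_lM(d^*+ht)+\tilde\theta_l^T\int K'(u)\zeta_{nl}(t_l-u)\,du+o_p(1)$$
uniformly for $|ht|\le c_3$. Here $\tilde\theta_l$ is $\theta_l$ at the smoothed empirical arguments. It is uniformly $O_p(1)$, and tends to $(a_{lj})_j$ for bounded $t$. Nonsingularity of $V$ and (7) now give (i).

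Part (ii) follows from the same expansions and the representations
$$G_l(s)=\frac{\sigma_l}{\sqrt\lambda}\int K'(u)W_l(s-u)\,du,\qquad G_l'(s)=\frac{\sigma_l}{\sqrt\lambda}\int W_l(s-u)\,dK'(u).$$
These also show that $G_l'$ is continuous, with variance $\sigma_l^2\|K'\|^2/\lambda$.

With probability tending to one, $D_n(\hat t)=0$, so (i) gives $\hat t=O_p(1)$. The off-diagonal entries of $\hat\Pi$ vanish with probability tending to one, because $K$ has compact support and the $d_l^*$ are distinct. Finally,
$$\hat\Pi_{ll}=\sum_j\hat a_{lj}^2\Big\{\int K^2(u)f_j(\hat d_l-hu)\,du+h\int(K^2)'(u)\zeta_{nlj}(\hat t_l-u)\,du\Big\}\xrightarrow{P}\Pi_{ll}.\qquad∎$$

The next lemma is a Kac–Rice formula for a global maximizer; see [16, 17] for formulas of this kind. We prove it by the Lagrangian change of variables familiar from Burgers' equation.

**Lemma 2.** *Let $G_1,\dots,G_k$ be any independent centered stationary Gaussian processes with continuously differentiable paths, and let $V$ be positive definite. Define $G,U,H$ from them as in Section 3.1, and put*
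$$\mathcal R=\{U(s)-s^TG(0)\le s^TVs/2\ \text{ for all }s\in\mathbb R^k\}.$$
*Then $U(t)-t^TVt/2$ almost surely has a unique maximizer $\tau$. On $\mathcal R$ the matrix $H(0)$ is positive semidefinite, and for measurable $\varphi\ge0$,*
$$E\varphi(V\tau,H(\tau))=E\Big[\varphi(G(0),H(0))\,\frac{\det H(0)}{\det V}\,I_{\mathcal R}\Big].\tag{8}$$

**Proof of Lemma 2.** Almost surely $\int|G_l(s)|(1+s^2)^{-1}ds<\infty$, so $U(t)=o(|t|^2)$. Hence $U(t)-(t-x)^TV(t-x)/2$ attains its maximum for every $x$. The maximizer $\tau(x)$ is unique wherever the finite convex function
$$x\mapsto\max_t\{U(t)-t^TVt/2+t^TVx\}$$
is differentiable, and therefore for almost every $x$. By Fubini's theorem and stationarity, it is almost surely unique for each fixed $x$.

Let $\mathcal T$ be the closed set of $t$ such that $U(t+s)-U(t)-s^TG(t)\le s^TVs/2$ for all $s$. A point $t$ is a maximizer for $x$ exactly when $t\in\mathcal T$ and $x=t-V^{-1}G(t)$. The map $t\mapsto t-V^{-1}G(t)$ has Jacobian $\det H(t)/\det V$, and $H(t)$ is positive semidefinite on $\mathcal T$. For any probability density $p$ on $\mathbb R^k$, the area formula [18, Section 3.3] gives
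$$\int p(x)\,\varphi\big(G(\tau(x)),H(\tau(x))\big)dx=\int_{\mathcal T}p\big(t-V^{-1}G(t)\big)\,\varphi(G(t),H(t))\frac{\det H(t)}{\det V}\,dt.$$
Take expectations. By stationarity and $G(\tau)=V\tau$, the left side becomes the left side of (8). On the right, $(G(t),H(t),I(t\in\mathcal T))$ has the law of $(G(0),H(0),I_{\mathcal R})$. Integrating $p(t-V^{-1}G(0))$ over $t$ gives (8). ∎

**Proof of Theorem 2.** Lemma 2 gives uniqueness. Formula (8) gives positive definiteness and the two densities. Integrating $D_n$ in Lemma 1(ii) shows that $h^{-2}\{M_n(d^*+ht)-M_n(d^*)\}$ converges weakly to $U(t)-t^TVt/2$, jointly with its Hessian and uniformly on compact sets. Since $\hat t$ is tight, every joint subsequential limit of $\hat t$ maximizes the limit process, and so equals $\tau$. Continuity of $H$ and Lemma 1(iii) complete the proof. ∎

**Lemma 3.** *$C(\epsilon,z)<\Psi(z)$ for all $\epsilon,z>0$.*

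**Proof of Lemma 3.** Put $b=1/\epsilon$. For a standard normal $Z$ independent of $A$, let
$$\ell(x)=E(Z-x)_+=\phi(x)\int_0^\infty ue^{-xu-u^2/2}du.$$
The function $\ell$ is strictly convex and decreasing, $\ell/\phi$ is decreasing, and $\ell(x)\le\phi(x)/x^2$ for $x>0$. Also
$$m(b):=EA_+=1+\ell(b)/b=\Phi(b)+\phi(b)/b,\qquad m'(b)=-\phi(b)/b^2.$$

Let $\chi$ have density $2x^2\phi(x)$ on $(0,\infty)$. Direct integration gives $a\Psi(z/a)=E\min(a,z/\chi)$ for $a>0$. For $x>0$,
$$E\min(A_+,x)=\min(1,x)+\{\ell(b)-\ell(b|x-1|)\}/b.$$
Dropping $c$ from (1) therefore gives
$$C(\epsilon,z)\le\Psi(z)+\{\ell(b)-E\ell(b|z/\chi-1|)\}/b.\tag{9}$$
We distinguish three cases.

*Case 1: $z\le\sqrt6$.* We have $\sqrt6\,\phi(0)<0.978<\Psi(\sqrt6)$. Concavity of $\Psi$ then gives $z\phi(0)\le\Psi(z)$, so
$$E|z/\chi-1|=2z\phi(0)+1-2\Psi(z)\le1.$$
By the strict form of Jensen's inequality, $E\ell(b|z/\chi-1|)>\ell(b)$, and (9) gives the claim.

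*Case 2: $\sqrt6\le z\le b$.* For $x\in[2z/3,z]$, the number $a=z/x$ lies in $[1,3/2]$, where $a^3(2-a)\ge1$. Since $\ell/\phi$ decreases,
$$\frac{\ell(b(a-1))}{\ell(b)}\ge e^{b^2a(2-a)/2}\ge e^{x^2/2}.$$
It follows that
$$\frac{E\ell(b|z/\chi-1|)}{\ell(b)}\ge2\phi(0)\int_{2z/3}^zx^2dx=\frac{38}{81}\phi(0)z^3>1,$$
and (9) again applies.

*Case 3: $z\ge\max(\sqrt6,b)$.* Write $C(\epsilon,z)=E[A_+I(|Z|\le c,\ A|Z|\le z)]$. Changing variables to $t=AZ$ and $y=bA$ gives
$$C(\epsilon,z)=2\int_0^zp^*(t)\,dt,\qquad p^*(t)=\int_{tb/c}^\infty\phi(tb/y)\,\phi(y-b)\,dy.\tag{10}$$
Moreover $2\int_0^\infty p^*=m(b)\Psi(c)=1$. It thus suffices to prove that $p^*(t)>\phi(t)$ for all $t\ge\max(\sqrt6,b)$.

We first show that
$$c>b\ \text{ for all }b>0,\qquad c>8b/5\ \text{ for }b\le5/4.\tag{11}$$
The inequality $c>\kappa b$ is equivalent to $\Delta_\kappa(b):=1/\Psi(\kappa b)-m(b)>0$. We have $\Delta_\kappa(\infty)=0$, and $\Delta_\kappa'(b)$ has the sign of
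$$\sqrt{\kappa/\pi}\int_0^1\exp\{b^2(\kappa^2-1-2\kappa^2u^2)/4\}\,du-1.$$
For $\kappa=1$ this is negative, so $\Delta_1>0$. For $\kappa=8/5$ it is strictly convex in $b^2$ and negative at zero. Hence $\Delta_{8/5}$ first decreases, and if it ever increases, it is negative from then on. Now $m(5/4)\Psi(2)<1.041\times0.955<1$, so $\Delta_{8/5}(5/4)>0$. This proves (11).

Suppose $b\le5/4$. By (11) we may restrict (10) to $y\ge5t/8$, which gives
$$\log\frac{p^*(t)}{\phi(t)}\ge\frac{t^2}2-\frac{32b^2}{25}+\log\bar\Phi(5t/8-b).$$
The right side increases in $t\ge\sqrt6$, because $\phi(x)/\bar\Phi(x)\le1+x_+$. It is concave in $b$. So we need only check $t=\sqrt6$ with $b=0$ and $b=5/4$. Since $5\sqrt6/8<1.55$, positivity at these two points follows from
$$\bar\Phi(1.55)>0.060>e^{-3},\qquad \bar\Phi(0.3)>0.382>e^{-1}.$$

Suppose $b\ge5/4$. By (11) we may restrict (10) to $t\le y\le t+b$. On this interval, $y^{-2}$ has average $1/\{t(t+b)\}$ and $(y-b)^2$ has average $t^2-tb+b^2/3$. Jensen's inequality gives
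$$\log\frac{p^*(t)}{\phi(t)}\ge J(b,t)-\tfrac12\log(2\pi),\qquad J(b,t)=\log b+\frac{t^2b}{2(t+b)}-\frac{b^2}6.$$
The function $J$ increases in $t$ and is concave in $b$. Direct evaluation gives $J(5/4,\sqrt6)>0.97$ and $J(\sqrt6,\sqrt6)>1.39$, while $\frac12\log(2\pi)<0.92$. This handles $5/4\le b\le\sqrt6$. For $b\ge\sqrt6$, we have $J(b,t)\ge J(b,b)=\log b+b^2/12>1.39$. ∎

**Proof of Theorem 3.** Put $Z=G(0)/\operatorname{sd}G(0)$ and $A=1-G'(0)/v$. By stationarity these are independent, with laws $N(0,1)$ and $N(1,\epsilon^2)$. Lemma 2 gives
$$P(|T|\le z)=E[A_+I_{\mathcal R}\,I(A|Z|\le z)],\qquad E[A_+I_{\mathcal R}]=1.\tag{12}$$
Write $m=EA_+$. Removing $I_{\mathcal R}$ increases the first expectation by at most $m-1\le\epsilon^3\phi(1/\epsilon)$, and the result is at least $C(\epsilon,z)$. This proves the lower bound.

For the upper bound, we show that a larger curvature makes the event $\mathcal R$ more likely. Let $\Gamma$ be the covariance function of $G$. Gaussian regression gives
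$$U(s)=U^\perp(s)+\alpha(s)G(0)+\beta(s)G'(0),$$
where $U^\perp$ is independent of $(Z,A)$. Since $\operatorname{Cov}(G(u),G'(0))=-\Gamma'(u)$,
$$\beta(s)=\frac{\Gamma(0)-\Gamma(s)}{\operatorname{Var}G'(0)}\ge0\qquad\text{for all }s.$$
Increasing $A$, with $Z$ and $U^\perp$ fixed, therefore cannot increase any $U(s)$. Hence $\varrho(x,a)=P(\mathcal R\mid Z=x,A=a)$ is nondecreasing in $a$.

Define
$$w(x)=E[A_+\varrho(x,A)]/m\in[0,1],\qquad u(y)=E[A_+I(Ay\le z)],\quad y\ge0.$$
Under the probability measure $A_+\,dP/m$, a nondecreasing and a nonincreasing function of $A$ have nonpositive covariance. Applying this to $\varrho(x,A)$ and $I(A|x|\le z)$ in (12) gives
$$P(|T|\le z)\le E[w(Z)u(|Z|)].$$
The second identity in (12) says that $Ew(Z)=1/m=P(|Z|\le c)$. Since $u$ is nonincreasing,
$$\{w(x)-I(|x|\le c)\}\{u(|x|)-u(c)\}\le0\qquad\text{for all }x.$$
Taking expectations at $x=Z$ yields
$$E[w(Z)u(|Z|)]\le E[I(|Z|\le c)\,u(|Z|)]=C(\epsilon,z).$$
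Lemma 3 completes the proof. ∎

**Proof of Theorem 4.** (i) If the $l$th cut-point is decoupled, then $\tau_l$ maximizes $\int_0^tG_l-V_{ll}t^2/2$, and $(H^{-1}\Pi H^{-1})_{ll}=\Pi_{ll}/H_{ll}^2$ for $H=H(\tau)$. Also $\operatorname{Var}G_l(0)=\Pi_{ll}/\lambda$. By Theorem 2, the studentized estimator converges in distribution to
$$T_l=\{V_{ll}-G_l'(\tau_l)\}\tau_l/\operatorname{sd}G_l(0).$$
Its law is continuous by (8), and Theorem 3 applies. Dividing the limit criterion by $\sigma_l/\sqrt\lambda$ reduces it to the case $G(s)=\int K(s-u)\,dW(u)$ and $v=\|K'\|/\epsilon_l$. So this law depends only on $K$ and $\epsilon_l$.

(ii) Use this normalization and let $v\to0$. Put $U^\circ(s)=U(s)-\alpha(s)G(0)$, so that $(U^\circ,A)$ is independent of $Z$. Substituting $x=AZ$ in (12) gives
$$P(|T|\le z)\le\phi(0)\int_{-z}^zP\Big\{A>0,\ \ U^\circ(s)+\frac{x\|K\|}{A}(\alpha(s)-s)\le\frac{vs^2}2\ \text{ for all }s\Big\}dx.$$
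The function $\alpha$ is bounded because $\Gamma$ has compact support. The centered Gaussian variables $U^\circ(i)-W(i)$, $i=1,2,\dots$, therefore have bounded variances, and are $O(\sqrt{\log i})$ almost surely. By the law of the iterated logarithm, almost surely $U^\circ(s)>0$ for some $s$. Since $1/A=v/\{v-G'(0)\}\to0$ almost surely, the inequality at that $s$ eventually fails. Bounded convergence proves (ii).

(iii) The Wald statistic converges in distribution to $\sum_lT_l^2$. The summands are independent and satisfy $P(T_l^2\le x)<P(\chi_1^2\le x)$ for all $x>0$. Replace them one at a time by independent $\chi_1^2$ variables. No replacement decreases the probability that the sum is at most $q$, and the last increases it strictly. ∎

**Proof of Theorem 5.** Put $N=-(G_r'(0))_r\sim N(0,\nu\Pi)$, which is independent of $G(0)\sim N(0,\Pi/\lambda)$. Let $H=V+\operatorname{diag}N$ and $D=\det H/\det V$. By Theorem 2 and (8), each limiting coverage equals $E[D\,I_{\mathcal R}I_{\mathcal C}]$, where $\mathcal C$ is respectively
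$$\{\lambda(V^{-1}G(0))_l^2\le z^2(H^{-1}\Pi H^{-1})_{ll}\}\qquad\text{or}\qquad\{\lambda|\Pi^{-1/2}HV^{-1}G(0)|^2\le q\}.$$
The boundaries of these events have probability zero.

Let $\mathcal P$ be the event that $H$ is positive definite. We have $E[DI_{\mathcal R}]=1$ by (8). Also $ED=1$, because $D$ is affine in each of the independent centered $N_r$. Replacing $I_{\mathcal R}$ by $I_{\mathcal P}$ therefore changes the coverage by at most $E[|D|I_{\mathcal P^c}]$, which is exponentially small in $1/\nu$.

The function $\mathcal F(N)=D\,I_{\mathcal P}P(\mathcal C\mid N)$ does not depend on $\lambda$. It is smooth near zero and polynomially bounded. By Taylor's theorem and symmetry of $N$, the coverage is
$$\mathcal F(0)+\frac\nu2\sum_r\Pi_{rr}\,\partial_r^2\mathcal F(0)+O(\nu^2).\tag{13}$$
To find the derivatives, write $Q=V^{-1}$ and take $N=xe_r$, where $e_r$ is the $r$th unit vector. Then $D=1+xQ_{rr}$ and $H^{-1}=Q-yQe_re_r^TQ$, with $y=x/D$.

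For the interval, $\mathcal F=D\,\psi(x/D)$, where
$$\psi(y)=\Psi\Big(z\big\{1-2yQ_{lr}\Sigma_{lr}/\Sigma_{ll}+y^2Q_{lr}^2\Sigma_{rr}/\Sigma_{ll}\big\}^{1/2}\Big).$$
Thus
$$\partial_r^2\mathcal F(0)=\psi''(0)=2z\phi(z)\,\frac{Q_{lr}^2\Sigma_{rr}}{\Sigma_{ll}}\{1-(1+z^2)\rho_{lr}^2\},$$
and (13) gives (4).

For the ellipsoid, put $a=\Pi_{rr}^{-1/2}\Pi^{1/2}Qe_r$, so that $a_r=Q_{rr}$ and $|a|^2=\Sigma_{rr}/\Pi_{rr}$. The matrix $\Pi^{-1/2}HQ\Pi^{1/2}=I+xe_ra^T$ has determinant $D$ and inverse $I-ye_ra^T$. With $\phi_k$ the standard normal density on $\mathbb R^k$, a change of variables gives
$$\mathcal F=\int_{|u|^2\le q}\phi_k\big(u-y(a^Tu)e_r\big)\,du.$$
Differentiating twice in $x$ and averaging over spheres,
$$\begin{aligned}\partial_r^2\mathcal F(0)&=\int_{|u|^2\le q}\{(a^Tu)^2(u_r^2-1)-2a_r(a^Tu)u_r\}\phi_k(u)\,du\\&=\frac{|a|^2+2a_r^2}{k(k+2)}\int_0^qs(s-k-2)g_k(s)\,ds.\end{aligned}$$
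The last integral equals $-2q^2g_k(q)$. Substitution in (13) gives (5). ∎

**Proof of Theorem 6.** By Lemma 1, $|\hat d-d^*|\le h\log n$ with probability tending to one, $\hat\Pi\xrightarrow{P}\Pi$, and
$$\sqrt{nh}\,\nabla M_n(d^*)=\sqrt{nh^3}\,D_n(0)\xrightarrow{d}N(0,\Pi).$$
This gives the coverage of $\mathcal S_n(q)$. Uniformly over $d^*+ht\in\mathcal S_n(q)$ we have $|D_n(t)|=O_p(1)$, so Lemma 1(i) gives $|t|=O_p(1)$ and the diameter bound. Finally, for a decoupled cut-point,
$$h^{-1}\partial_lM_n(d_l^*,\hat d_{-l})\xrightarrow{d}G_l(0)-\sum_{r\ne l}V_{lr}\tau_r=G_l(0),$$
which gives the coverage of $\mathcal S_{nl}(z)$. ∎
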